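# Deep k-Maximum Inner Product Attention with Identity Weights: Clusters, Oscillations and Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph transformers with k-Maximum Inner Product (k-MIP) attention infer a new sparse graph in every layer. We ask what this does to node representations as depth grows. We use a standard model of deep attention: one head, identity weights, a residual connection and normalization to the unit sphere of $\mathbb R^d$, with no MLP or message passing. In this model, full attention collapses every input contained in an open hemisphere to a point. For fixed $k$ and $N$ independent tokens with a locally nondegenerate density, we prove that k-MIP attention retains $\Omega(N)$ clusters at infinite depth, with high probability. However, it need not converge. For $k\ge9$ and large $N$, tokens oscillate forever on an open set of inputs whenever $d\ge3$, and with high probability on such random inputs when $d=3$. For $k\ge9$ and $d\ge6$, the same fixed layer iterates any Boolean circuit encoded in its input, so a reachability question about it is PSPACE-hard. Finally, without normalization every input converges, for every $k$ and $d$.

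## 1 Introduction

Depth is a long-standing difficulty in graph machine learning. Repeated message passing tends to make node representations indistinguishable, a phenomenon called oversmoothing (Li et al., 2018). Graph transformers such as GraphGPS (Rampášek et al., 2022) add global attention, but attention also averages, and it has its own form of rank collapse (Dong et al., 2021).

De Schouwer et al. (2026) scale graph transformers by letting each query attend only to the $k$ keys with the largest inner products. They prove that deep networks built from this k-MIP attention approximate full-attention transformers in $L^p$. They also observe that a single k-MIP layer is far from the full-attention layer with the same weights. This leaves open what the sparse operator itself does when it is stacked. Theorems for fixed graphs do not apply, because the representations and the graph now determine each other.

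We answer this question for attention-only layers with identity weights. Our contributions are as follows, where the first three concern normalized layers.

- We prove that, for fixed $k$, k-MIP attention avoids rank collapse at every depth on large random inputs with a locally nondegenerate density (Theorem 1).
- We show that it need not converge when $k\ge9$ and $d\ge3$. For $d=3$, non-convergence is the typical behaviour of large random inputs (Theorem 2).
- We prove that, for $k\ge9$ and $d\ge6$, a single repeated layer with no trained parameters can iterate any Boolean circuit encoded in its input (Theorem 3).
- We prove that the layer without normalization always converges, and we describe its limits (Theorem 4).

## 2 Related work

### 2.1 Attention at infinite depth

We use the spherical model of Geshkovski et al. (2025). With full attention, identity weights and continuous time, it is a gradient flow, and almost every input collapses to one point when $d\ge3$. Altafini (2026) studies discrete layers. Wu et al. (2024) show that fixed connected masks slow the collapse of pure attention without preventing it.

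The closest result on adaptive sparsity is due to Alcalde et al. (2024), who prove clustering for hardmax attention without spherical normalization. Theorem 4 is a top-$k$ counterpart. It uses shrinking convex hulls, as they and Geshkovski et al. (2023) do. Cyclic behaviour is known for suitable weight matrices in other attention models, including linear attention (Li et al., 2026) and autoregressive generation (Blumer et al., 2026). In our setting it is caused by top-$k$ selection.

### 2.2 Nearest-neighbour averaging

On a small spherical cap, our layer is close to the rule that moves each point towards the mean of its $k$ nearest points. Such rules appear in mean-shift clustering (Fukunaga and Hostetler, 1975) and in opinion dynamics. Averaging over a fixed radius converges because the neighbour relation is symmetric (Lorenz, 2005). The nearest-neighbour relation is not symmetric.

For scalar asynchronous updates, Rossi and Frasca (2020) prove convergence when $N<2k$ and exhibit equilibria in which small groups rest between two clusters. Our pins in Appendix B develop that example. Ceragioli et al. (2021) obtain convergence in continuous time when each agent has one neighbour. To our knowledge, convergence for general $k$ had not been decided. We refute it for synchronous updates in dimension at least two. Chazelle (2015) shows that averaging systems can compute when their neighbour rule may be designed, whereas here the rule is fixed.

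## 3 Setting

### 3.1 Deep k-MIP self-attention

The rows $x_1(t),\dots,x_N(t)$ of $X(t)\in\mathbb R^{N\times d}$ are unit vectors, called tokens. Let $\mathcal N_i(t)$ consist of $k$ indices $j\in\{1,\dots,N\}$ with the largest values of $\langle x_i(t),x_j(t)\rangle$. All our results hold for arbitrary tie-breaking. One layer computes

$$
x_i(t+1)=\Pi\Big((1-\alpha)x_i(t)+\alpha\sum_{j\in\mathcal N_i(t)}p_{ij}(t)\,x_j(t)\Big),\qquad
p_{ij}=\frac{e^{\beta\langle x_i,x_j\rangle}}{\sum_{l\in\mathcal N_i}e^{\beta\langle x_i,x_l\rangle}},
\tag{1}
$$

where $\Pi(v)=v/|v|$. This is one k-MIP head whose weight matrices are multiples of the identity, followed by a residual connection and RMS normalization.

Throughout, $0<\alpha\le1/2$ and $\beta\ge0$ are fixed, and $\alpha=1/2$ gives the usual residual connection. Constants may depend on $\alpha,\beta,k,d$. We write

$$
h=\alpha/k,\qquad \sigma_0=1-\alpha+h/2,\qquad \sigma_1=1-\alpha+h .
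$$

A token's own position has the highest score, so it has weight at least $\sigma_1>1/2$ in (1). In particular, (1) is well defined.

### 3.2 Local coordinates

Around any point of the sphere, after a rotation, we use the *chart of scale* $\varepsilon$ given by $x=\Pi(\varepsilon u,1)$ with $u\in\mathbb R^{d-1}$. In this chart, (1) replaces $u_i$ by an exact convex combination of $u_i$ and the selected $u_j$. The weights are proportional to those in (1) divided by $|(\varepsilon u_j,1)|$. For bounded coordinates,

$$
2\varepsilon^{-2}\big(1-\langle x_i,x_j\rangle\big)=|u_i-u_j|^2+O(\varepsilon^2),
\tag{2}
$$

$$
u_i(t+1)=u_i(t)+h\sum_{j\in\mathcal N_i(t)}\big(u_j(t)-u_i(t)\big)+O(\varepsilon^2).
\tag{3}
$$

Without the error terms, this is Euclidean nearest-neighbour averaging.

**Proposition 1.** *If $k>N/2$ and the input lies in an open hemisphere, then all tokens converge to one point. This includes full attention, $k=N$.*

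*Proof.* In the chart of scale 1, the convex hulls of the tokens are nested, and every selected token has weight at least some constant $w>0$. Any two sets $\mathcal N_i(t)$ intersect. Hence each layer multiplies the diameter by at most $1-w$. ∎

## 4 Behaviour at infinite depth

Call a distribution on the sphere *locally nondegenerate* if, on some open cap, it has a density bounded above and away from zero. The constants $c$ below may also depend on this distribution.

### 4.1 Absence of rank collapse

**Theorem 1.** *Fix $k\ge2$ and $d\ge2$, and draw the input tokens independently from a locally nondegenerate distribution. There is $c>0$ such that, for all large $N$, the following hold with probability at least $1-e^{-cN}$.*

1. *At least $cN$ disjoint groups of $k$ tokens converge, each group to a different point.*
2. *For every $t\ge0$, all $d$ singular values of $X(t)$ are at least $c\sqrt N$.*

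The proof is in Appendix A. The distribution may be supported in an open hemisphere, in which case full attention collapses the same inputs.

**Why clusters survive.** A tight group of exactly $k$ tokens contracts by a factor of about $1-\alpha$ per layer. An approaching token spends one of its $k$ selections on itself, so its distance contracts by a factor of at best about $1-\alpha+h$. It therefore never enters the group's selections.

### 4.2 Failure of convergence

**Theorem 2.** *Fix $k\ge9$.*

1. *For $d\ge3$ and all large $N$, there is a nonempty open set of inputs on which some token does not converge.*
2. *Let $d=3$, and draw the input tokens independently from a locally nondegenerate distribution. There is $c>0$ such that, for all large $N$, at least $cN$ tokens fail to converge with probability at least $1-e^{-cN}$.*

The proof is in Appendix B. Tokens with different neighbourhood radii can attend to each other in one direction only. We arrange such links in a ring and use stationary clusters to sustain a travelling wave. When $d=3$, six further clusters protect the ring from any number of outside tokens.

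### 4.3 Computation without trained weights

**Theorem 3.** *Fix $k\ge9$ and $d\ge6$, and let $\alpha$ be rational. Given a Boolean circuit $\Phi:\{0,1\}^n\to\{0,1\}^n$ and a string $s\in\{0,1\}^n$, one can construct in polynomial time a list of rational vectors and a polynomially bounded integer $T$ with the following properties. When (1) is run on the normalized vectors:*

1. *For every $m\ge0$, the signs of the first coordinates of $x_1(mT),\dots,x_n(mT)$ encode $\Phi^m(s)$.*
2. *The first coordinate of $x_1(t)$ is positive for some $t$ if and only if the first bit of $\Phi^m(s)$ is 1 for some $m$.*

*Consequently, it is PSPACE-hard to decide whether the first coordinate of $x_1(t)$ is ever positive.*

The proof is in Appendix C.

**The origin of this expressive power.** The approximation theorem of De Schouwer et al. (2026) chooses weights and MLPs to suit its target. Theorem 3 uses neither: the program is stored in the token positions and executed by the selection rule. With the same weights, full attention contracts these inputs to a point.

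**Euclidean averaging.** The proofs of Theorem 2(1) and Theorem 3 use only convexity and (2)–(3). They therefore also apply to Euclidean nearest-neighbour averaging with $k\ge9$, in dimensions at least 2 and 5 respectively.

### 4.4 The role of normalization

**Theorem 4.** *Remove $\Pi$ from (1). For every $1\le k\le N$, every $d$ and every input in $\mathbb R^{N\times d}$, all tokens converge. Let $C$ be the convex hull of their limits. Each vertex of $C$ is the limit of at least $k$ tokens, and every limit is the projection of the origin onto the affine hull of a face of $C$, possibly $C$ itself.*

The proof is in Appendix D.

## 5 Conclusion

With identity weights and normalization, top-$k$ selection changes the long-term behaviour of attention. For fixed $k$, it prevents rank collapse on large nondegenerate random inputs. For $k\ge9$, it also permits permanent oscillation when $d\ge3$ and the iteration of arbitrary circuits when $d\ge6$.

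**Limitations.** We do not treat trained weights, MLPs or the message-passing branch of GraphGPS. The constants in Theorems 1 and 2 are very small, so these results do not predict how often the phenomena occur at practical sizes. Our protection argument for oscillators needs $d=3$, and in higher dimensions we obtain only an open set of non-convergent inputs. We do not settle convergence for $k\le8$, for $d=2$, or in continuous time.

## A Proof of Theorem 1

Distances on the sphere are geodesic. A set of tokens runs *in isolation* if (1) is applied to that set alone.

### A.1 Preliminary lemmas

**Lemma 1.** *A group of $k$ tokens with sufficiently small diameter $\delta$, run in isolation, converges to a point $v$ of its spherical convex hull. At time $t$, all its tokens are within $\delta\sigma_0^t$ of $v$.*

*Proof.* We have $p_{ij}=1/k+O(\delta^2)$. Before normalization, token $i$ is therefore mapped to $(1-\alpha)x_i+\alpha\bar x+O(\delta^3)$, where $\bar x$ is the mean of the group. These vectors have norm $1-O(\delta^2)$. The new diameter is thus at most $(1-\alpha)\delta+O(\delta^3)\le\sigma_0\delta$. The spherical convex hulls are nested, and we take $v$ to be their intersection. ∎

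The next lemma protects a region from all other tokens. Theorem 1 needs only the case of a point, and Theorem 2 uses the polygon. For an edge of a convex polygon, its *half-disc* is the inner half of the closed disc having that edge as a diameter. Put $K=4/h$.

**Lemma 2 (Shield).** *Let $\rho>0$ be sufficiently small. Let $\mathcal P$ be a single point or, if $d=3$, a convex spherical polygon in a small cap. Suppose the tokens are partitioned as follows.*

- *Each vertex of $\mathcal P$ has a **wall group** of $k$ tokens which, in isolation, stays within $\rho_t=\rho\sigma_0^t$ of that vertex.*
- *The **outer tokens** start at distance at least $K\rho$ from $\mathcal P$.*
- *In the polygon case there are at least $k$ **inner tokens** which, in isolation, stay in a set $I\subset\mathcal P$.*

*In the polygon case, assume also that the vertices are more than $4\rho$ apart. Assume that each half-disc lies in $\mathcal P$, is more than $2\rho$ from the vertices outside its edge, and is more than $\operatorname{diam}I+3\rho$ from $I$.*

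*Then each wall group, and the set of inner tokens, evolves as in isolation forever.*

*Proof.* We show by induction that the conclusion holds up to time $t$ and that all outer tokens are then at distance at least $K\rho_t$ from $\mathcal P$. Given this, the distance assumptions force each wall group, and the inner set, to select only its own members at time $t$. It remains to follow an outer token $z$ at distance $D\ge K\rho_t$ from $\mathcal P$.

Since $z$ has weight at least $\sigma_1>1/2$ in its own update, it moves by at most $\arcsin((1-\sigma_1)/\sigma_1)<\pi/2$. If $D\ge\pi/2$, its new distance exceeds a positive constant, and hence exceeds $K\rho$.

Suppose $D<\pi/2$. Let $f$ be a nearest point of $\mathcal P$, and write $z=f\cos D+\nu\sin D$ with a unit vector $\nu\perp f$. By convexity, $\langle\cdot,\nu\rangle\le0$ on $\mathcal P$. We claim that every token $x$ selected by $z$ satisfies

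$$
\langle x,\nu\rangle\ge-\rho_t .
\tag{4}
$$

Let $R$ be the distance from $z$ to the nearest vertex. That vertex has $k$ tokens within $\rho_t$, so $x$ is within $\rho_t$ of a point $w$ with $\operatorname{dist}(z,w)\le R$. If $\langle w,\nu\rangle\ge0$, then (4) holds. Otherwise, every vertex $v$ with $\langle v,\nu\rangle=0$ satisfies

$$
\langle f,w\rangle\cos D>\langle z,w\rangle\ge\langle z,v\rangle=\langle f,v\rangle\cos D .
$$

This is impossible if $f$ is a vertex. So $f$ is interior to an edge, and $w$ is closer to $f$ than both endpoints are. Hence $w$ lies in the half-disc of that edge. The only tokens within $\rho_t$ of this half-disc belong to the wall groups of its two endpoints, and they satisfy (4).

Normalization cannot decrease a positive inner product with $\nu$. For small $\rho$, the new distance of $z$ from $\mathcal P$ is therefore at least

$$
\sigma_1\sin(K\rho_t)-\rho_t\ge(\sigma_1-h/4-1/K)K\rho_t=K\rho_{t+1}.\qquad∎
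$$

**Lemma 3 (Patterns).** *Let $\mathcal O$ be a nonempty open set of configurations of $n_0$ points in the unit ball of $\mathbb R^{d-1}$. Draw $N$ tokens independently from a distribution with a density bounded above and away from zero on a cap $U$, and put $\varepsilon=N^{-1/(d-1)}$. For some $c>0$ and all large $N$, with probability at least $1-e^{-cN}$, the cap $U$ contains $cN$ disjoint unit balls of charts of scale $\varepsilon$, each containing exactly $n_0$ tokens, whose coordinates form a configuration in $\mathcal O$.*

*Proof.* Fix $\Omega(N)$ disjoint balls of this kind, each of probability $\Theta(1/N)$. Each contains the required pattern with probability at least $\binom N{n_0}(c_1/N)^{n_0}(1-c_2/N)^N=\Omega(1)$. Changing one token changes the number of successful balls by at most two. The bounded differences inequality gives the claim. ∎

### A.2 Reduction of Theorem 1 to the lemmas

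Apply Lemma 3 to the pattern of $k$ points within $1/(10K)$ of the origin. In each successful ball, Lemma 1 gives a wall group with $\rho=\varepsilon/(5K)$. All other tokens start at distance at least $\varepsilon/2>K\rho$ from its limit. By Lemma 2, the group stays in its ball and converges there. This proves part 1.

For part 2, choose $d$ small disjoint caps inside $U$ such that every matrix with one row from each cap has least singular value at least some $c_0>0$. Apply the preceding argument in each cap. At every depth, $X(t)$ then contains $\Omega(N)$ disjoint submatrices of this kind, so $X(t)^\top X(t)\succeq\Omega(N)\,c_0^2\,\mathrm{Id}$. ∎

## B Proof of Theorem 2

### B.1 Realizing networks by tokens

We work in $\mathbb R^{d-1}$, with $d\ge3$ and $k\ge9$.

**Definition 1.** A *frame* has finitely many distinct *sites* $z_i$, each the centre of a closed ball $B_i$ of radius $r_i$. No site lies on any sphere $\partial B_i$. We write $j\to i$ if $j\ne i$ and $z_j\in B_i$. Site $i$ has $n_i=k-1-\#\{j:j\to i\}\ge3$ distinct *supports* $w_{i,0},\dots,w_{i,n_i-1}\in\partial B_i$, which lie outside all other balls and satisfy

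$$
\sum_{j\to i}(z_j-z_i)+\sum_l(w_{i,l}-z_i)=0 .
\tag{5}
$$

The vectors $w_{i,1}-z_i$ and $w_{i,2}-z_i$ are linearly independent. Finally, each site has a unit vector $e_i\perp w_{i,0}-z_i$.

**Definition 2.** Give each site a *staircase* $F_i$, that is, a nondecreasing function on $\mathbb R$ with finitely many values. Sequences $y_i(t)\in\mathbb R^{d-1}$ form an *$\eta$-solution* if

$$
y_i(t+1)=y_i(t)+h\Big(\sum_{j\to i}y_j(t)-(k-1)y_i(t)+f_i(t)e_i\Big)
\tag{6}
$$

holds up to an error of norm at most $\eta$, where $f_i(t)$ is a value of $F_i$ at a point within $\eta$ of $\langle y_i(t),e_i\rangle$.

**Lemma 4 (Realization).** *Fix a frame, staircases, initial vectors $y_i^0$ and $\eta>0$. There are $a>0$ and a nonempty open set $\mathcal O$ of finite configurations with the following property. In every chart of sufficiently small scale, tokens started in $\mathcal O$ stay in a fixed bounded set. For each site $i$, one token has coordinates $z_i+ay_i(t)$, where $y$ is an $\eta$-solution and $|y_i(0)-y_i^0|\le\eta$.*

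*Proof.* An *anchor* consists of $k$ tokens at one point. We first build a reference configuration.

**Pins.** At each support $w=w_{i,l}$ with $l\ge1$, we hold a single token in place. Write $k=2m+s$ with $s\in\{1,2\}$. Choose a small $\ell>0$ and a unit tangent $\xi$ to $\partial B_i$ at $w$, and put $G=w-s\ell\xi$. Obtain $\xi'$ by turning $\xi$ slightly towards the outward normal. The *pin* consists of:

- one free token at each of $G\pm s\ell\xi$;
- $m-1$ free tokens at each of $G\pm s\ell\xi'$;
- four anchors, at $G\pm k\ell\xi$ and $G\pm k\ell\xi'$.

For small $\ell$, the pin is far from all other parts of the construction, relative to its size. Its $2m$ free tokens are within $2s\ell<(k-s)\ell$ of each other. A free token at $G+s\ell v$ therefore selects all $2m$ free tokens and $s$ tokens of its unique nearest anchor, $G+k\ell v$. Their mean is $G+s\ell v$, so the pin is an equilibrium of Euclidean averaging.

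The tangent line meets $B_i$ only at $w$, and $G+s\ell\xi'$ lies on the outer side of the tangent hyperplane. If the turning angle is small enough, the token at $w$ is thus the only token of the pin in $B_i$. No token of the pin lies in another ball.

**Rails.** Move $w_{i,0}$ radially outwards to $z_i+R\nu$, where $|\nu|=1$ and $R>r_i$. Restore (5) by rotating the pins at $w_{i,1}$ and $w_{i,2}$ rigidly about $z_i$. This is possible for small $R-r_i$ by the implicit function theorem, since the two tangent spaces together span $\mathbb R^{d-1}$. Take these changes so small that, for every $i$, all sites, pin tokens and foreign supports outside $B_i$ are farther than $R$ from $z_i$.

Let $F_i$ take the values $\phi_1<\dots<\phi_M$, with jumps at $t_1<\dots<t_{M-1}$. Put $g_1=0$ and $g_{l+1}=g_l+(\phi_{l+1}-\phi_l)t_l$. Then $l$ maximizes $\phi_lv-g_l$ exactly when $v$ lies in the closure of the $l$-th step. For a small $a>0$, the *rail* of site $i$ consists of anchors at

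$$
A_l=z_i+R\nu+a\phi_le_i+a^2\,\frac{2g_l-\phi_l^2}{2R}\,\nu .
$$

For bounded $y$, expansion gives

$$
|z_i+ay-A_l|^2=|ay-R\nu|^2-2a^2\big(\phi_l\langle y,e_i\rangle-g_l\big)+O(a^3).
\tag{7}
$$

**Dynamics.** Add one token at $z_i+ay_i^0$ for each site. Let $\mathcal O$ consist of all perturbations of this configuration by less than $a^3$ per token, and take $\varepsilon\le a^2$. Let $Y-1$ bound all $|F_i|$ and $|y_i^0|$. For small $a$, we prove by induction that anchor tokens stay within $a^3$ of their reference positions, free pin tokens stay within $2a^3$, and $|y_i(t)|\le Y$.

Distinct anchors are $\Omega(a)$ apart. So each anchor selects only itself and stays in its convex hull.

The selections of free pin tokens have margins independent of $a$, apart from the choice of members within their anchor. Each selects at least one anchor token. By (3), its new error is at most $(1-h)2a^3+ha^3+O(a^4)\le2a^3$.

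The token of site $i$ selects itself, the tokens of the sites $j\to i$, and its $n_i-1$ pinned tokens. These are $k-1$ selections. The last is a token of its rail, and all other tokens are farther by a margin independent of $a$. By (2) and (7), the chosen index $l$ maximizes $\phi_l\langle y_i,e_i\rangle-g_l$ up to $O(a)$. Hence $\langle y_i,e_i\rangle$ is within $O(a)$ of the $l$-th step. Substituting (5) into (3) and dividing by $a$ gives (6) with error $O(a)$. Finally,

$$
|y_i(t+1)|\le(1-h)Y+h(Y-1)+O(a)\le Y .
$$

Taking $a$ small in terms of $\eta$ completes the proof. ∎

**Lemma 5 (Stability).** *Suppose an exact solution $y^*$ keeps every $\langle y_i^*(t),e_i\rangle$ more than $\eta+\eta/h$ from the jumps of $F_i$. Then every $\eta$-solution that starts within $\eta$ of $y^*$ stays within $\eta/h$ of it.*

*Proof.* While the largest error $E$ is at most $\eta/h$, both solutions use the same values $f_i(t)$. Each site has at most $k-2$ incoming neighbours, so the next error is at most $(1-h)E+\eta\le\eta/h$. ∎

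### B.2 Travelling waves

Our frames consist of sites called *gates*, joined by *wires*. A wire from gate $j$ to gate $i$ has two sites $p,q$ with zero staircases. Its only relations are

$$
j\to p,\qquad p\to q,\qquad q\to p,\qquad q\to i .
$$

We seek complex solutions $y_i(t)=Y_i\lambda^t$ of (6) in which every gate has the linear force $f_i=\kappa\langle y_i,e_i\rangle$. Put

$$
\mu=k-1+(\lambda-1)/h .
$$

The wire equations are $\mu Y_p=Y_j+Y_q$ and $\mu Y_q=Y_p$. On a directed ring of gates, (6) therefore reduces to

$$
\mu Y_j-\kappa\langle Y_j,e_j\rangle e_j=\frac{Y_{j-1}}{\mu^2-1}.
\tag{8}
$$

**Lemma 6.** *Suppose (8) has a solution with $\langle Y_j,e_j\rangle=\omega^j$, where $\lambda^M=\omega^M=1$, $\kappa\ne0$ and $|\arg\kappa|<\pi/(2M)$. Then there are staircases with $M$ steps and an exact periodic solution, avoiding all jumps, with*

$$
\langle y_j(t),e_j\rangle=\operatorname{Re}\big(e^{\mathrm i\pi/(2M)}\omega^j\lambda^t\big).
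$$

*Proof.* Multiply the complex solution by $e^{\mathrm i\pi/(2M)}$ and take real parts. A gate at position $\cos\varphi$ then needs the force $|\kappa|\cos(\varphi+\arg\kappa)$, where $\varphi\in\pi/(2M)+(2\pi/M)\mathbb Z$.

For two such phases that differ modulo $2\pi$, the equality $\cos(\varphi+\chi)=\cos(\varphi'+\chi)$ would require $\pi/M+2\chi\in(2\pi/M)\mathbb Z$. This fails for all $|\chi|<\pi/(2M)$. By continuity in $\chi$, the $M$ positions and the $M$ forces have the same strict order. Place the jumps midway between consecutive positions. ∎

### B.3 An oscillator in the plane

**The frame.** Start with a regular nonagon of side 1 and unit discs about its vertices. Every third vertex is a gate, and the remaining vertices form three wires.

At a vertex, measure angles from the outward radial direction. The adjacent vertices lie at angles $\pm110^\circ$, and their discs cover arcs of half-width $60^\circ$. The next vertices lie at $\pm130^\circ$ and cover arcs of half-width $20^\circ$. All other vertices are more than 2 away. Supports may therefore be placed at any angle in

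$$
(-50^\circ,50^\circ)\cup(170^\circ,190^\circ).
$$

A site $p$ has two incoming neighbours. It needs $k-3$ unit vectors summing to $(2\cos70^\circ,0)$. A gate or a site $q$ has one incoming neighbour, at $-110^\circ$. It needs $k-2$ unit vectors summing to $(\cos70^\circ,\sin70^\circ)$.

The table gives solutions. The inward angles are exact. The outward angles are determined by the law of cosines and are shown rounded.

| Site | Supports | Inward | Outward |
|---|---|---|---|
| $p$ | 3 | one at $180^\circ$ | one at each of $\pm32.6^\circ$ |
| $p$ | 6 | two at $180^\circ$ | two at each of $\pm47.9^\circ$ |
| gate or $q$ | 5 | two at $180^\circ$ | two at $43.7^\circ$, one at $-26.3^\circ$ |
| gate or $q$ | 8 | three at $177^\circ$ | three at $48.7^\circ$, two at $-47.3^\circ$ |

Adding pairs at $0^\circ$ and $180^\circ$ covers every $k\ge9$.

Each solution contains two nonparallel outward vectors, so the map from angles to sums is a submersion there. Moving two coincident vectors in opposite directions is tangent to its fibre. Hence there are nearby solutions with distinct vectors, and they persist under small changes of the sites and radii.

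Now move the sites slightly along the circumcircle and adjust the radii, preserving threefold symmetry, so that on each wire from $j$ to $i$,

$$
|z_p-z_q|<r_q<|z_q-z_i|<r_{\mathrm{gate}}<|z_j-z_p|<r_p .
\tag{9}
$$

These inequalities give exactly the relations of a wire. Take an inward support as $w_{i,0}$. We obtain a frame with $e_j=R^je_0$ at the gates, where $R$ is the rotation by $120^\circ$. It remains a frame in any higher dimension.

**The wave.** Let $\omega=e^{2\pi\mathrm i/3}$, $\lambda=e^{\mathrm i\theta}$ and $W=\omega(\mu^2-1)$. Try $Y_j=\omega^jR^jY_0$, with $Y_0=(1,\xi)$ in the basis $(e_0,e_0^\perp)$. Equation (8) becomes

$$
W(\mu-\kappa)=-\tfrac12+\tfrac{\sqrt3}2\,\xi,\qquad W\mu\,\xi=-\tfrac{\sqrt3}2-\tfrac12\,\xi .
$$

These equations have a solution when

$$
\kappa=\kappa(\theta)=\mu+\frac1{2W}+\frac3{4W(W\mu+1/2)} .
$$

For $0\le\theta\le h$, we have $|\mu-(k-1)|\le1$ and $|W|\ge48$. So $\kappa$ is smooth and $\operatorname{Re}\kappa>6$.

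At $\theta=0$, the number $\mu$ is real. The second term has imaginary part $-\sqrt3/(4|W|)$, and the third has modulus less than $1/(100|W|)$. Thus $\operatorname{Im}\kappa(0)<0$. At $\theta=h$, we have $\operatorname{Im}\mu=(\sin h)/h>0.9$, so $\operatorname{Im}\kappa(h)>0$. Hence $\kappa(\theta_*)$ is real and positive for some $\theta_*\in(0,h)$.

By Dirichlet's approximation theorem, for every integer $Q\ge1$ there are integers $l$ and $1\le T\le Q$ with $|\theta_*/(2\pi)-l/T|\le1/(TQ)$. For large $Q$, the angle $\theta=2\pi l/T$ lies in $(0,h)$ and

$$
|\arg\kappa(\theta)|=O\big(1/(TQ)\big)<\pi/(6T).
$$

Lemma 6 with $M=3T$ gives a periodic solution. It is not constant, since $\lambda\neq1$ and distinct phases give distinct positions.

### B.4 Reduction of Theorem 2 to the lemmas

Apply Lemmas 4 and 5 to this solution with a small $\eta$. We obtain an open set of configurations that, in isolation and in every sufficiently small chart, stay bounded and do not converge.

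For part 1, place all remaining tokens, at least $k$ of them, in a small cap far away. Each of the two sets then selects only its own members.

For part 2, rescale the chart so that the oscillator stays within $1/100$ of the origin. Add $k$ tokens very close to each vertex of the regular hexagon of circumradius $1/2$. This defines an open pattern.

The half-discs of a regular hexagon lie inside it, and this property is stable because its angles are obtuse. They also stay away from the other vertices and are at distance $(\sqrt3-1)/4>0.18$ from the origin. By Lemma 1, the six groups have limits close to the hexagon's vertices. For tight enough groups and small $\varepsilon$, these limits satisfy Lemma 2 with $\rho$ a small multiple of $\varepsilon$, whatever the tokens outside the chart's unit ball may be.

Thus every occurrence of the pattern contains a token that never converges. Lemma 3 supplies $\Omega(N)$ occurrences with the stated probability. ∎

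## C Proof of Theorem 3

### C.1 A lattice frame

Place gates at points of $3\mathbb Z^3$ and wires along lattice edges. Use each edge at most once, with at most three wires entering each gate. On a wire, put $p$ and $q$ at distances $1.01$ and $2$ from the source. The radii

$$
r_q=0.995,\qquad r_{\mathrm{gate}}=1.005,\qquad r_p=1.015
$$

satisfy (9), and nonadjacent sites are at least $\sqrt2$ apart.

Regard $\mathbb R^3$ as a subspace of $\mathbb R^5\subseteq\mathbb R^{d-1}$. Put $v_i=-n_i^{-1}\sum_{j\to i}(z_j-z_i)$, so that $|v_i|\le\sqrt3/5<0.35$. Define

$$
w_{i,l}=z_i+\Big(v_i,\ \sqrt{r_i^2-|v_i|^2}\,\cos\tfrac{2\pi l}{n_i},\ \sqrt{r_i^2-|v_i|^2}\,\sin\tfrac{2\pi l}{n_i}\Big).
$$

Then (5) holds. Another site $z_j$, at distance $\Delta\ge0.99$ from $z_i$, satisfies

$$
|w_{i,l}-z_j|^2\ge r_i^2+\Delta^2-0.7\Delta>1.2>r_j^2 .
$$

So this is a frame, with every $e_i$ equal to the fifth coordinate vector. The fifth components in (6) form a closed scalar system, which is all we use below. We relabel that coordinate as the first.

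### C.2 Logic gates

Let $\operatorname{clip}$ be the projection onto $[-1,1]$. A *logic gate* with bias $b$ has a staircase within a small constant $\eta_1\ge\eta$ of

$$
(k-1)\operatorname{clip}(y)+\frac{b}{k(k-2)} .
$$

On a wire with source $y$, rescale the two states to $P=k(k-2)y_p/(k-1)$ and $Q=k(k-2)y_q$. Put $g=h(k-1)<1$ and $\delta=(k-1)^{-2}$. Up to errors $O(\eta_1)$, the next states of a wire and of a logic gate are

$$
\begin{aligned}
P'&=(1-g)P+g\big((1-\delta)y+\delta Q\big),\qquad Q'=(1-g)Q+gP,\\
y'&=y-g\big(y-\operatorname{clip}y\big)+\frac{h}{k(k-2)}\Big(b+\sum_{\text{incoming wires}}Q\Big).
\end{aligned}
\tag{10}
$$

All right-hand sides are nondecreasing in the state variables.

With truth values $\pm1$, we use buffers (one input, $b=0$), AND and OR gates (two inputs, $b=-1$ and $b=1$), and majority gates (three inputs, $b=0$). We also use four *clock gates* with one input and $b=\pm1/2$.

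For small $\eta_1$, the bounds $|y|\le1.01$, $|P|\le1.02$ and $|Q|\le1.03$ are invariant. For the gates this follows from $3.09/(k(k-2))<0.01(k-1)$.

A gate *holds* $v\in\{\pm1\}$ if $vy\ge1$, and a wire holds $v$ if $vP\ge0.98$ and $vQ\ge0.97$. A wire is *forced* to $v$ if its source holds $v$. A gate is forced to $v$ if $v(b+\sum Q)\ge0.1$. For buffers, AND, OR and majority gates, this happens whenever the inputs that hold values determine the Boolean output to be $v$. Indeed, $v(b+\sum Q)\ge0.91$ in that case.

**Lemma 7.** *For sufficiently small $\eta_1$ there is a constant $T_0$ with the following properties. An element that holds $v$ continues to hold it while forced to $v$. An element forced to $v$ for $T_0$ consecutive steps then holds $v$.*

*Proof.* By symmetry take $v=1$. A forced gate satisfies

$$
y'\ge\min(y,1)+\frac{0.1h}{k(k-2)}-O(\eta_1),
$$

which gives both statements. For a forced wire, the region $P\ge0.98$, $Q\ge0.97$ is invariant with a positive margin. The error-free wire recursion with $y=1$ converges geometrically to $(1,1)$. Monotonicity and a small choice of $\eta_1$ give the second statement. ∎

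### C.3 Clocks

Let $T$ be a large even integer, and consider a ring of $T$ gates. Take $\lambda=e^{2\pi\mathrm i/T}$ and $Y_j=\omega^je_j$. Since all $e_j$ are equal, (8) reads

$$
\kappa=\mu-\frac1{\omega(\mu^2-1)} .
$$

For large $T$, we have $|\operatorname{Im}\mu|\le1/|\mu^2-1|$. So some $\omega$ on the unit circle makes $\kappa$ real and positive. Rounding it to the nearest $T$-th root of unity gives $|\arg\kappa|\le\pi/(4T)$.

By Lemmas 5 and 6 and a shift in time, a ring with no incoming wires can supply either signal $\pm\cos\theta_t$, up to error $\eta/h$. Here $\theta_t=\theta_0+2\pi t/T$ and $|\theta_0-\pi/2|\le2\pi/T$.

Use four such rings to drive the clock gates as follows.

| Gate | $E_1$ | $\bar E_1$ | $E_2$ | $\bar E_2$ |
|---|---|---|---|---|
| Signal | $\cos\theta_t$ | $-\cos\theta_t$ | $-\cos\theta_t$ | $\cos\theta_t$ |
| Bias | $-1/2$ | $1/2$ | $-1/2$ | $1/2$ |

Start the four connecting wires at zero. The wire recursion is stable and fixes constant signals, so each $Q$ tracks its signal within $O(1/T+\eta)$ at all times.

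### C.4 The reduction

**The circuit.** We use the standard techniques of dual-rail logic and two-phase latching. Represent each bit together with its negation, so that $\Phi$ needs only AND and OR gates. Use two registers. The data input of register 2 is $\Phi$ applied to register 1, and the data input of register 1 is register 2.

In register $r$, each stored value $L$ with data input $D$ is a *latch*

$$
L=\operatorname{Maj}\big(L,\ D\wedge E_r,\ D\vee\bar E_r\big).
$$

We call its last two inputs the *controls*. The latch holds $v$ if its gate and its whole feedback path do. By Lemma 7, it keeps holding $v$ as long as at least one control holds $v$. It acquires $v$ if both controls hold $v$ for long enough.

**The layout.** Use buffers to make every fan-out at most two. In lattice units, place the gates at $(6j,0,0)$. Each gate has five upward columns, above $(6j,0)$, $(6j\pm2,0)$ and $(6j,\pm2)$, reached within the base plane. Give each connection its own column at each end and its own positive height. At that height, join the two columns along odd lattice rows and columns. Put a buffer at every intermediate lattice point.

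This takes polynomial size. Attach the four rings as rectangles below the clock gates, in parallel vertical planes.

Let $\tau$ be $T_0$ times the number of gates and wires outside the rings. It bounds all settling times and is independent of $T$. Choose $T$ to be a large constant multiple of $\tau$, so that $\cos\theta_t$ changes by at most $0.01$ in $10\tau$ steps.

Initialize both registers to $s$, with $E_r=-1$ and $\bar E_r=1$. Initialize the other logic gates, and the wires leaving logic gates, to the resulting Boolean values.

**Correctness.** Say that a register is *closed* if, in each of its latches, the two controls hold $-1$ and $1$. A closed register retains its value regardless of its data. By Lemma 7 and the choice of $T$, register 1 is closed whenever $\cos\theta_t\le0.3$. Register 2 is closed whenever $\cos\theta_t\ge-0.3$.

Suppose register 1 holds $s'$ when the cosine passes downwards through zero. It retains $s'$ until the cosine rises to $0.3$. During this interval:

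1. The data inputs of register 2 settle to $\Phi(s')$ before the cosine reaches $-0.1$. From then on, at least one control of each latch holds its data value: the OR if that value is $1$, and the AND otherwise.
2. While the cosine is below $-0.7$, both controls hold the data value. So register 2 acquires $\Phi(s')$.
3. Register 2 retains this value by step 1, and it closes again before register 1 can change.

In the next half-period, the same argument copies $\Phi(s')$ into register 1. Thus register 1 holds $\Phi^m(s)$ at time $mT$. A latch whose value is unchanged always has a control holding that value, so it never stops holding it.

Label the tokens of the unnegated bits of register 1 as $1,\dots,n$. Their first coordinates have the signs of their states $y$. Lemma 4 now gives both assertions of the theorem.

**Size and precision.** The frame has finitely many local patterns, so the pin parameters and rail offsets are constants. Logic staircases have a constant number of steps. Ring staircases have $T$ steps, and their positions and values are separated by $\Omega(T^{-2})$ because $|\arg\kappa|\le\pi/(4T)$. All chart coordinates are polynomially bounded, and so are the constants in (2) and (3).

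Consequently $\eta$, $a$ and $\varepsilon$ can be chosen inverse polynomial. Since $\mathcal O$ allows errors of $a^3$, rational approximations with logarithmically many bits suffice.

Finally, deciding whether the first bit of $\Phi^m(s)$ ever equals 1 is PSPACE-hard: let $\Phi$ be the transition circuit of a polynomial-space Turing machine, with an acceptance flag as its first bit. ∎

## D Proof of Theorem 4

**The limiting hull.** The convex hulls $C_t$ of the tokens decrease to a compact set $C$. It is the convex hull of any subsequential limit of the configuration, and hence a polytope. Since the tokens are bounded, all selected weights $p_{ij}$ exceed a constant $p_0>0$.

Let $v$ be a vertex of $C$. Choose an affine function $\ell$ that vanishes at $v$ and is positive elsewhere on $C$. Then $m_t=\min_{C_t}\ell$ increases to zero. If token $i$ attains $m_{t+1}$, every $j\in\mathcal N_i(t)$ satisfies

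$$
m_{t+1}-m_t\ge\alpha p_0\big(\ell(x_j(t))-m_t\big).
$$

Thus, as $t\to\infty$, at least $k$ tokens lie within $o(1)$ of each vertex.

**Convergence.** Put $H(x)=\max_{v\in C}\langle x,v\rangle$ and $G(x)=H(x)-|x|^2$. The function $G$ is continuous and nonnegative on $C$. A zero $x\in C$ lies in the face on which $\langle x,\cdot\rangle$ is maximal, and it is orthogonal to that face. It is therefore the projection of the origin onto the affine hull of the face. In particular, the set $Z$ of zeros in $C$ is finite.

Follow one token $x_t$. Since there are $k$ tokens near each vertex, all its selected keys have score at least $H(x_t)-o(1)$. Expanding the squared norm gives

$$
|x_{t+1}|^2-|x_t|^2\ge2\alpha G(x_t)+|x_{t+1}-x_t|^2-o(1).
\tag{11}
$$

As $\operatorname{dist}(x_t,C)\to0$, any downward steps of $|x_t|^2$ tend to zero.

Suppose $|x_t|^2$ does not converge. Then it crosses downwards infinitely often through some level $r\notin\{|z|^2:z\in Z\}$. Along these times, $|x_t|^2\to r$, and (11) forces $G(x_t)\to0$. A subsequential limit would lie in $Z$ and have squared norm $r$, a contradiction.

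Hence $|x_t|^2$ converges. Inequality (11) now gives $\operatorname{dist}(x_t,Z)\to0$ and $|x_{t+1}-x_t|\to0$. Since $Z$ is finite, $x_t$ converges to a point of $Z$. The limits have convex hull $C$, and at least $k$ of them equal each vertex. ∎
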